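# Short Proofs for Robust Variable Selection with Exponential Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Jiang, Huang and Zhang (2013) gave two principal theorems for penalized regression with exponential squared loss: an oracle property and a lower bound on the breakdown point. We give short, self-contained proofs of both. The convergence rate, sparsity and asymptotic normality all come from one minimization over one ball, in which the coordinates to be set to zero are chosen beforehand. The breakdown bound comes from counting small residuals. As printed, the oracle theorem omits two conditions that its proof uses and has a sign error. We correct these points and show by examples that correction is unavoidable. Our proof needs only two moments of the covariates and, for symmetric errors, no convergence rate for the tuning parameter.

**Keywords:** Robust regression; Variable selection; Oracle property; Breakdown point; Exact penalty

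## 1. INTRODUCTION

Penalties such as the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and the adaptive LASSO (Zou, 2006) allow a regression model to be selected and estimated in one step. To protect this step from outliers, Wang et al. (2013), hereafter WJHZ, paired such penalties with the bounded loss

$$\phi_\gamma(t)=1-\exp(-t^2/\gamma).$$

Their Theorem 1 concerns consistency and the oracle property, and their Theorem 2 concerns the breakdown point.

Several routes to oracle theorems are known. WJHZ follow Fan and Li (2001), who expand the objective on a sphere, determine the signs of its partial derivatives by a third-order expansion, and then expand the estimating equation; Fan and Lv (2011) optimize on the true support and then verify sufficient conditions for a local optimum under a concave penalty; Loh (2017) uses a primal-dual witness construction for robust losses; and Smucler and Yohai (2017) treat global minimizers through separate theorems on consistency, rate, sparsity and limit law. The argument of Fan and Lv is the closest to ours.

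For the breakdown point, WJHZ adapt a compactness argument of Yohai (1987). With fixed penalty weights, a comparison with the zero vector suffices (Alfons et al., 2013; Smucler and Yohai, 2017). That comparison gives no bound if the data can drive the penalty level to zero, whereas the bound in the WJHZ proof does not depend on this level. Shin and Park (2026) obtain a tuning-independent bound for a different estimator, when only the responses are contaminated.

Our proofs rest on two observations. First, the gradient at the true parameter determines a ball containing a solution, together with a Lipschitz constant on that ball. Any null coordinate whose penalty is steeper than this constant can be set to zero before optimizing. This is the exact penalty principle (Clarke, 1983, Proposition 2.4.3), and we prove the form we need. Second, a fit that improves on an initial fit must improve either its penalty or its loss. In the latter case it passes near enough good points to confine it to a bounded polytope. The polytope idea is classical; see Rousseeuw (1984).

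Section 2 states the sampling properties and Section 3 the breakdown bound. Section 4 gives the examples that force the corrections, and Section 5 compares the arguments. All proofs are in the Appendix.

## 2. SAMPLING PROPERTIES OF THE PENALIZED ROBUST REGRESSION ESTIMATOR

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,Y)$, where $Y=\mathbf x^T\beta_0+\varepsilon$, $\mathbf x\in\mathbb R^d$, and $\varepsilon$ is independent of $\mathbf x$. The first $s$ coordinates of $\beta_0$ are nonzero and the others vanish. Subscripts 1 and 2 on vectors denote these two blocks. With $r_i(\beta)=Y_i-\mathbf x_i^T\beta$, the objective is

$$\ell_n(\beta)=\sum_{i=1}^n\exp\{-r_i(\beta)^2/\gamma_n\}-n\sum_{j=1}^d p_j(|\beta_j|).\tag{2.1}$$

Each $p_j=p_{\lambda_{nj}}$ is a penalty, meaning a continuous nondecreasing function with $p_j(0)=0$. The penalties and $\gamma_n$ may depend on the data.

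Fix $\gamma_0>0$, write $\psi_\gamma=\phi_\gamma'$, and put

$$a_n=\max_{j\le s}p_j'(|\beta_{0j}|),\qquad \xi_n=n^{-1/2}+a_n,$$

$$\mu(\gamma)=E\{\psi_\gamma(\varepsilon)\mathbf x\},\qquad H=E\{\psi'_{\gamma_0}(\varepsilon)\mathbf x\mathbf x^T\}.$$

Let $H_1$ be the leading $s\times s$ block of $H$. In the notation of WJHZ, $H=-I(\beta_0,\gamma_0)$ and $H_1=-I_1(\beta_{01},\gamma_0)$. We use the following regularity conditions.

**(R1)** $E\|\mathbf x\|^2<\infty$, and $E(\mathbf x\mathbf x^T)$ is positive definite.

**(R2)** $\sqrt n\,\mu(\gamma_n)=o_p(1)$.

**(R3)** For every radius $\rho_n\ge0$ that is both $O_p(\xi_n)$ and $o_p(1)$,

$$\max_{j\le s}\ \sup_{|t-|\beta_{0j}||\le\rho_n}|p_j''(t)|=o_p(1).$$

**Theorem 1.** *Suppose that (R1)–(R3) hold, $H$ is positive definite, and $\gamma_n-\gamma_0=o_p(1)$.*

**i.** *With probability tending to one, $\ell_n$ has a local maximizer $\hat\beta_n$, which satisfies $\|\hat\beta_n-\beta_0\|=O_p(n^{-1/2}+a_n)$.*

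**ii.** *(Oracle property) Suppose also that $\sqrt n\,a_n=O_p(1)$, that $\sqrt n\min_{j>s}\lambda_{nj}\to\infty$ in probability, and that almost surely*

$$\liminf_{n\to\infty}\ \liminf_{t\to0+}\ \min_{j>s}p_j'(t)/\lambda_{nj}>0.\tag{2.2}$$

*Then the same maximizer satisfies (a) $P(\hat\beta_{n2}=\mathbf 0)\to1$, and (b)*

$$\sqrt n\,(H_1+\Sigma_1)\{\hat\beta_{n1}-\beta_{01}+(H_1+\Sigma_1)^{-1}\Delta\}\xrightarrow{D}N(\mathbf 0,\Sigma_2),\tag{2.3}$$

*where*

$$\Sigma_1=\operatorname{diag}\{p_j''(|\beta_{0j}|)\}_{j\le s},\quad \Delta=\{p_j'(|\beta_{0j}|)\operatorname{sign}(\beta_{0j})\}_{j\le s},\quad \Sigma_2=\operatorname{cov}\{\psi_{\gamma_0}(\varepsilon_i)\mathbf x_{i1}\}.$$

**Remark 1.** Read literally, Theorem 1 of WJHZ is false (Section 4). The statement above makes the following corrections.

1. Condition (R2) centers the score $D_n(\gamma)=\sum_i\psi_\gamma(\varepsilon_i)\mathbf x_i$. The WJHZ proof uses $D_n(\gamma_0)=O_p(\sqrt n)$ and $D_n(\gamma_n)-D_n(\gamma_0)=o_p(\sqrt n)$. By (A.1) below, these two assertions together are equivalent to (R2). The condition holds if $\varepsilon$ is symmetric or $E\mathbf x=\mathbf 0$. Under their assumption $\sqrt n(\gamma_n-\gamma_0)=o_p(1)$, it says only that $\mu(\gamma_0)=\mathbf 0$.
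2. Condition (R3) is their condition $b_n=o_p(1)$ on $p_j''(|\beta_{0j}|)$, imposed over the neighborhood on which they expand the penalty. It holds for the LASSO and adaptive LASSO, and for SCAD when $\lambda_{nj}\to0$.
3. They print $I_1$ in (2.3), where $H_1=-I_1$ is needed. The two versions are equivalent when $\sqrt n\,a_n=o_p(1)$.

As in Fan and Li (2001), we understand sparsity "with probability 1" to mean with probability tending to one.

**Remark 2.** WJHZ assume $E\|\mathbf x\|^3<\infty$ and ask whether their covariate condition can be weakened. Theorem 1 shows that two moments suffice. It also needs no rate for $\gamma_n$ beyond what (R2) requires.

## 3. ROBUSTNESS PROPERTIES

### 3.1 Finite sample breakdown point

Fix the good points $\mathbf D_{n-m}=\{(\mathbf x_i,Y_i):i>m\}$ and let the $m$ bad points vary freely. An estimator breaks down if it is unbounded under this variation. Its addition breakdown point BP is the least fraction $m/n$ at which this happens (Donoho and Huber, 1983).

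In this section $\hat\beta_n$ is any global maximizer of (2.1), $\tilde\beta_n$ is an initial estimator, and the total penalty is

$$\mathcal P(\beta)=\sum_{j=1}^d\lambda_{nj}\,g(|\beta_j|),\qquad\lambda_{nj}>0.$$

Here $g$ is any strictly increasing, unbounded function on $[0,\infty)$. Subtracting a constant, we take $g(0)=0$. Following WJHZ, define

$$\zeta(\gamma_n)=\frac{2m}n+\frac2n\sum_{i>m}\phi_{\gamma_n}\{r_i(\tilde\beta_n)\},\qquad a_{nm}=\frac{\max_{\beta\ne\mathbf 0}\#\{i>m:\mathbf x_i^T\beta=0\}}{n-m}.$$

Since $\zeta(\gamma_n)$ can depend on the bad points, we write $\zeta$ for its supremum over them. Put $A_n=\mathcal P(\tilde\beta_n)/\min_j\lambda_{nj}$.

**Theorem 2.** *Let $a_{nm}<1$. For any fixed positive weights and any fixed $\gamma_n>0$,*

$$\mathrm{BP}(\hat\beta_n;\mathbf D_{n-m},\gamma_n)\ge\min\left\{\mathrm{BP}(\tilde\beta_n;\mathbf D_{n-m}),\ 1-\frac{\zeta}{2-2a_{nm}}\right\};\tag{3.1}$$

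*that is, $\hat\beta_n$ does not break down when $m/n$ is less than the right side. The same holds for data-dependent tuning if, as the bad points vary, either*

**i.** *$\gamma_n$ and $A_n$ stay bounded, or*

**ii.** *the weights stay bounded away from zero.*

The WJHZ bound has the additional term $(1-2a_{nm})/(2-2a_{nm})$ inside the minimum, so it follows from (3.1).

### 3.2 The choice of tuning parameters

Case (i) is the situation covered by the constants in the WJHZ proof. Multiplying all weights by a common factor leaves $A_n$ unchanged, so the overall penalty level may be chosen from the data in any way. For the adaptive LASSO, $\lambda_{nj}=\tau/|\tilde\beta_{nj}|$ gives $A_n=d\max_j|\tilde\beta_{nj}|$ for every $\tau>0$.

Case (ii) is the known result of Smucler and Yohai (2017), adapted to this loss. Whenever $\tilde\beta_n$ stays bounded, it covers the WJHZ choice $\tau=\log(n)/n$ with any rule for $\gamma_n$.

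## 4. EXAMPLES

The following examples account for the three corrections in Remark 1. In each, $d=s=1$, $\mathbf x=1$, $\beta_0=1$, $\gamma_0=20$, $E\varepsilon=0$ and $|\varepsilon|\le3$. Since $\psi_{20}'>0$ on $[-3,3]$, we have $H>0$.

**Example 1 (centering).** Use no penalty. Let $P(\varepsilon=\pm k)=1/6\pm c_k$ for $k=1,2,3$, where $c\ne\mathbf 0$ is small and $\sum_k kc_k=0$. Then

$$\mu(\gamma)=\frac4\gamma\sum_{k=1}^3kc_ke^{-k^2/\gamma}.$$

Because $\psi'_{\gamma_n}$ is bounded, every stationary point satisfies

$$|\mu(\gamma_n)|\le C|\hat\beta_n-1|+O_p(n^{-1/2}).$$

If $c$ is chosen with $\mu(20)\ne0$ and $\gamma_n=20$, no local maximizer is consistent.

Assuming only $\mu(\gamma_0)=0$ does not repair part (i). Choose $c$ with $\mu(20)=0$. The sum $\sum_k kc_ke^{-k^2\theta}$ has at most two real zeros, counted with multiplicity, so its zeros $0$ and $1/20$ are simple. Taking $\gamma_n=20+n^{-1/4}$ makes $|\mu(\gamma_n)|$ of exact order $n^{-1/4}$, which excludes the rate $n^{-1/2}$.

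**Example 2 (curvature of the penalty).** Let $\varepsilon=\pm1$ with equal probabilities and $\gamma_n=20$. Take $p'$ smooth with values in $[0,1]$, equal to zero near 1, and equal to one outside $[1-1/n,1+1/n]$. Then $a_n=b_n=0$.

Since $|\psi_{20}|<1$, the derivative of $-\ell_n/n$ is positive at all positive points outside this interval. Inside it, the derivative is at least $-n^{-1}\sum_i\psi_{20}(\varepsilon_i)-C/n$, which is positive with probability tending to $1/2$. On that event there is no local maximizer in $(0,\infty)$.

**Example 3 (sign).** Keep the errors and $\gamma_n$ of Example 2, and take $p(t)=n^{-1/2}t$. Then $\sqrt n\,\Delta=1$ and $\Sigma_1=0$. By (2.3), the statistic printed in WJHZ, namely $\sqrt n\{-H_1(\hat\beta_n-1)+\Delta\}$, converges to $N(2,\Sigma_2)$ rather than $N(0,\Sigma_2)$.

## 5. DISCUSSION

Compared with the Fan–Li argument used by WJHZ, our proof of Theorem 1 replaces three stochastic expansions by one Hessian estimate and needs no lemma on the signs of partial derivatives. It also uses (2.2) exactly as printed. The sign argument needs a lower bound on $p_j'$ throughout an interval of length of order $n^{-1/2}$, which (2.2) does not supply; consider $p_j(t)=\lambda_{nj}\min(t,n^{-2})$.

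We owe the idea of optimizing on a coordinate subspace to Fan and Lv (2011). Even in fixed dimension, their route requires a restricted optimizer, a characterization of local optima, and a check of that characterization at the optimizer. Part (i) would need another construction, because there the penalty may be too weak to produce zeros. Choosing the subspace from the Lipschitz constant handles weak and strong penalties together, without concavity and with no optimality conditions left to check.

For Theorem 2, one counting inequality replaces the compactness argument and its chain of auxiliary constants. We claim no simplification in case (ii), where the known proof is already one line. The influence function calculation of WJHZ is a separate result and is not treated here.

## APPENDIX

**Lemma 1.** *Let $f$ be twice differentiable on $B=\{\mathbf u\in\mathbb R^d:\|\mathbf u\|\le\rho\}$, with all eigenvalues of $\nabla^2f$ in $[h,K]$, where $h>0$ and $\rho>2\|\nabla f(\mathbf 0)\|/h$. For penalties $p_j$, put $\kappa_j=\liminf_{t\to0+}p_j(t)/t$. Then*

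$$Q(\mathbf u)=f(\mathbf u)+\sum_{j>s}p_j(|u_j|)$$

*has a local minimizer $\hat{\mathbf u}$ with $\|\hat{\mathbf u}\|<\rho$ and with $\hat u_j=0$ for every $j$ in $J=\{j>s:\kappa_j>2K\rho\}$.*

**Proof of Lemma 1.** Let $\hat{\mathbf u}$ minimize $Q$ on the compact set $\{\mathbf u\in B:u_j=0\text{ for }j\in J\}$. Then

$$0\ge Q(\hat{\mathbf u})-Q(\mathbf 0)\ge f(\hat{\mathbf u})-f(\mathbf 0)\ge-\|\nabla f(\mathbf 0)\|\,\|\hat{\mathbf u}\|+\tfrac h2\|\hat{\mathbf u}\|^2,$$

so $\|\hat{\mathbf u}\|<\rho$.

On $B$ we have $\|\nabla f\|\le h\rho/2+K\rho\le2K\rho$. Take $\mathbf v$ close to $\hat{\mathbf u}$, and form $\mathbf v^\circ\in B$ by setting its coordinates in $J$ to zero. This raises $f$ by at most $2K\rho\sum_{j\in J}|v_j|$. Because these $v_j$ are close to zero, the definition of $J$ shows that it lowers the penalty by at least that amount. Hence $Q(\mathbf v)\ge Q(\mathbf v^\circ)\ge Q(\hat{\mathbf u})$. ∎

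**Proof of Theorem 1 (i).** Assume for now that $a_n=o_p(1)$. This covers part (ii), and it is the case treated by the Taylor expansion in WJHZ. The remaining case is proved at the end of the Appendix. Set

$$f(\mathbf u)=\frac1n\sum_{i=1}^n\phi_{\gamma_n}(\varepsilon_i-\mathbf x_i^T\mathbf u)+\sum_{j\le s}p_j(|\beta_{0j}+u_j|),$$

so that $Q(\mathbf u)=1-\ell_n(\beta_0+\mathbf u)/n$. With probability tending to one, $\gamma_n\in\Gamma=[\gamma_0/2,2\gamma_0]$. The function $\psi_\gamma(t)$ and each of its partial derivatives are bounded on $\mathbb R\times\Gamma$.

*The gradient.* Let $Z_n(\gamma)=n^{-1/2}\sum_i\{\psi_\gamma(\varepsilon_i)\mathbf x_i-\mu(\gamma)\}$. Both $Z_n$ and its derivative $Z_n'$ are normalized sums of centered independent vectors. By (R1), their second moments are bounded uniformly in $n$ and $\gamma\in\Gamma$. The Cauchy–Schwarz inequality therefore gives

$$\|Z_n(\gamma_n)-Z_n(\gamma_0)\|^2\le|\gamma_n-\gamma_0|\int_\Gamma\|Z_n'(\gamma)\|^2\,d\gamma=o_p(1).\tag{A.1}$$

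Together with (R2), this yields

$$\sqrt n\,\nabla f(\mathbf 0)=-Z_n(\gamma_0)+\sqrt n\,(\Delta^T,\mathbf 0^T)^T+o_p(1).\tag{A.2}$$

*The Hessian.* For any radius $\rho$ that is both $O_p(\xi_n)$ and $o_p(1)$,

$$\sup_{\|\mathbf u\|\le\rho}\|\nabla^2f(\mathbf u)-H\|=o_p(1).\tag{A.3}$$

Indeed, the penalty contributes $o_p(1)$ by (R3). The loss contributes $n^{-1}\sum_i\psi'_{\gamma_n}(\varepsilon_i-\mathbf x_i^T\mathbf u)\mathbf x_i\mathbf x_i^T$, which tends to $H$ once $(\mathbf u,\gamma_n)$ is replaced by $(\mathbf 0,\gamma_0)$. For each fixed $\eta>0$, with probability tending to one, this replacement costs at most

$$\frac Cn\sum_{i=1}^n\|\mathbf x_i\|^2\min\{1,\eta(1+\|\mathbf x_i\|)\}.$$

This average converges to its expectation, which tends to zero with $\eta$ by dominated convergence.

*The maximizer.* Fix $0<h<K$ such that the eigenvalues of $H$ lie in $(h,K)$, and take $\rho=2\|\nabla f(\mathbf 0)\|/h+1/n$. By (A.2), $\rho=O_p(\xi_n)$. By (A.3), Lemma 1 applies on an event $\mathcal E_n$ whose probability tends to one. Then $\hat\beta_n=\beta_0+\hat{\mathbf u}$ is the required local maximizer. ∎

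**Proof of Theorem 1 (ii).** Now $\rho=O_p(n^{-1/2})$. The mean value theorem gives $\kappa_j\ge\liminf_{t\to0+}p_j'(t)$, so the assumptions imply $\sqrt n\min_{j>s}\kappa_j\to\infty$ in probability. Thus $J=\{s+1,\dots,d\}$ with probability tending to one, which proves (a).

The first $s$ coordinates of $\nabla f(\hat{\mathbf u})$ vanish, and (A.3) gives $\nabla f(\hat{\mathbf u})=\nabla f(\mathbf 0)+H\hat{\mathbf u}+o_p(n^{-1/2})$. By (a) and (A.2),

$$\sqrt n\,(H_1\hat{\mathbf u}_1+\Delta)=Z_{n1}(\gamma_0)+o_p(1)\xrightarrow{D}N(\mathbf 0,\Sigma_2).$$

Adding $\sqrt n\,\Sigma_1\hat{\mathbf u}_1$, which is $o_p(1)$ by (R3), proves (b). ∎

**Lemma 2.** *Let $k=(n-m)a_{nm}$, and suppose that $\delta=n-m-k-n\zeta/2$ is positive. If $\ell_n(\beta)\ge\ell_n(\tilde\beta_n)$, then either $\mathcal P(\beta)\le\mathcal P(\tilde\beta_n)$, or at least $k+1$ good points satisfy $r_i(\beta)^2\le\gamma_n\log(n/\delta)$.*

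**Proof of Lemma 2.** If the second alternative fails, at least $n-m-k$ good points have loss greater than $1-\delta/n$. Then

$$\sum_{i=1}^n\phi_{\gamma_n}\{r_i(\beta)\}\ge n-m-k-\delta=\frac{n\zeta}2\ge\sum_{i=1}^n\phi_{\gamma_n}\{r_i(\tilde\beta_n)\},$$

and $\ell_n(\beta)\ge\ell_n(\tilde\beta_n)$ forces the first alternative. ∎

**Proof of Theorem 2.** Let $m/n$ be less than the right side of (3.1). Then $\tilde\beta_n$ stays bounded and $\delta>0$. In particular, fixed tuning falls under case (i).

In case (i), apply Lemma 2 to $\hat\beta_n$. The first alternative gives $g(|\hat\beta_{nj}|)\le A_n$ for all $j$, which bounds $\hat\beta_n$. The second gives

$$|\mathbf x_i^T\hat\beta_n|\le\max_{l>m}|Y_l|+\{\gamma_n\log(n/\delta)\}^{1/2}$$

for $k+1$ good points. By the definition of $k$, their covariates span $\mathbb R^d$. Since $\gamma_n$ is bounded, $\hat\beta_n$ lies in one of finitely many bounded polytopes that do not depend on the bad points.

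In case (ii), $\ell_n(\hat\beta_n)\ge\ell_n(\mathbf 0)\ge0$ gives $\mathcal P(\hat\beta_n)\le1$, which bounds $\hat\beta_n$. ∎

**Proof of Theorem 1 (i) when $a_n$ need not vanish.** The WJHZ statement allows this case, although their proof does not address it. Keep $\rho$ as above, and let $\mathcal E_n$ be the event on which Lemma 1 applies. For any constants $t_n\to0$, applying (A.3) with radius $\rho\,1\{\xi_n\le t_n\}$ shows that $P(\mathcal E_n^c,\ \xi_n\le t_n)\to0$. Hence $1_{\mathcal E_n^c}=O_p(\xi_n)$. It therefore suffices to find, with probability tending to one, a local maximizer in a fixed ball for use outside $\mathcal E_n$.

Let $W(\beta)=E\exp\{-(Y-\mathbf x^T\beta)^2/\gamma_0\}$. We claim that for some integer $N$, every $\beta$ of norm $N$ admits a $\beta'$ with

$$|\beta_j'|\le|\beta_j|\ \text{ for all }j,\qquad W(\beta')>W(\beta)+1/N.\tag{A.4}$$

Otherwise choose a counterexample $\beta^{(N)}$ for each $N$. Pass to a subsequence for which the subspace

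$$V=\{\mathbf z\in\mathbb R^d:\mathbf z^T\beta^{(N)}\text{ has a finite limit}\}$$

has the largest possible dimension. Then $V\ne\mathbb R^d$, and maximality gives $|\mathbf z^T\beta^{(N)}|\to\infty$ for every $\mathbf z\notin V$.

The orthogonal projections $\beta'^{(N)}$ of $\beta^{(N)}$ onto $V$ converge to some $\mathbf b$. Taking $\mathbf z$ to be a coordinate vector shows that each coordinate of $\beta^{(N)}$ is either unchanged by the projection or diverges in absolute value. So the first part of (A.4) holds for large $N$. By dominated convergence,

$$W(\beta'^{(N)})-W(\beta^{(N)})\to E\left[e^{-(Y-\mathbf x^T\mathbf b)^2/\gamma_0}\,1\{\mathbf x\notin V\}\right].$$

This limit is positive because (R1) implies $P(\mathbf x\notin V)>0$. Thus (A.4) holds for large $N$, and this contradiction proves the claim.

Finally, $n^{-1}\sum_i\exp\{-r_i(\beta)^2/\gamma_n\}$ converges in probability to $W(\beta)$ for each $\beta$. Its Lipschitz constant in $\beta$ is $O_p(1)$, so the convergence is uniform on $\|\beta\|\le N$. By (A.4) and monotonicity of the penalties, with probability tending to one no boundary point maximizes $\ell_n$ on this ball. The maximum is then attained in the interior, at a local maximizer. ∎
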